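# How Far Can a Cayley Filter Reach? Sharp Receptive Fields at Arbitrary Spectral Zoom

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational spectral filters let a graph neural network concentrate on a narrow frequency band. In CayleyNets this is done by learning a spectral zoom, but the known guarantee of spatial localization becomes empty as the zoom or the degrees grow. We ask whether the order $r$ of the filter alone limits its receptive field. For the unnormalized Laplacian it does, and we find the exact growth rate. Over all weighted graphs and all zooms, the radius of the receptive field is $e^{(2\sqrt2+o(1))r}$ for complex coefficients and $e^{(2+o(1))r}$ for real ones. On unweighted graphs both exponents are divided by exactly three. The response at a vertex can be computed from one connected set of vertices that does not depend on the zoom or the coefficients. We also determine the exact exponential trade-off between radius and accuracy on weighted graphs. For the normalized Laplacian no bound in terms of the order exists.

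## 1 Introduction

Convolutional networks owe much of their usefulness to locality: an output depends on a small part of the input. On graphs, polynomial filters inherit this property exactly, since a polynomial of degree $r$ in the Laplacian reaches $r$ hops [1]. Levie, Monti, Bresson and Bronstein [2] replaced polynomials by rational functions built from the Cayley transform, together with a learned dilation $h$ of the spectrum. Their filters are supported on the whole graph, and nothing in the model bounds $h$. This paper determines how much locality remains in the worst case.

### 1.1 Related work

Theorem 4 of [2] gives exponential decay of a Cayley filter on a length scale of order $r(hd)^2$ for large $hd$, where $d$ is the maximal degree. General decay bounds for matrix functions [3, 4] come from polynomial approximation on the spectral interval, and they also degenerate as $hd\to\infty$. Heat kernel and Agmon estimates allow unbounded degrees [5, 6, 7], but they measure distance in a metric adapted to the weights.

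A second line of work counts the significant entries of a response. For PageRank see [8, 9]. The strongest general tool here is the multiplier theorem of Carbonaro and Dragičević [10]. It bounds functions of any symmetric Markov generator on $\ell^p$ through their values on a sector, with the optimal angle $\arcsin|1-2/p|$ that appears in [11]. Weighted versions are studied in [12]. Combined with Proposition 2 below, this theorem already bounds the *number* of significant entries of a Cayley response. It does not say where these entries are, whether they move during training, or whether their values depend on distant parts of the graph.

We borrow several tools. The divisible sandpile is due to Levine and Peres [13], and a version of it is used for local clustering in [14]. Building weights from a positive supersolution is Agmon's method (see [7]). Checking a sector condition one edge at a time follows the $\ell^p$ theory [11, 15]. Antitrees and the critical role of cubic volume growth come from the study of stochastic completeness [16, 17].

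### 1.2 Main contribution

We prove a localization theorem for Cayley filters whose constants do not involve the zoom, the weights, the degrees or the number of vertices (Theorem 3). It locates the receptive field and shows that the part of the graph outside it can be discarded. We then prove matching lower bounds. They give the exact growth rates of the radius and size of the receptive field (Theorem 4), and the exact decay rate beyond it (Theorem 5). To our knowledge, it was not known before that a radius depending only on the order and the accuracy exists.

### 1.3 Notation

Graphs are finite, connected and undirected, with positive edge weights $w_{xy}$. *Unweighted* means simple with unit weights. We write $\Delta=D-W$ for the unnormalized Laplacian and $\Delta_S$ for its principal submatrix on a vertex set $S$. Vectors on $S$ are extended by zero. The unit impulse at $m$ is $\delta_m$, the hop distance from $m$ to $x$ is $|x|$, and $\mathcal N_{k,m}=\{x:|x|\le k\}$. Inequalities between vectors are entrywise. The letter $C$ denotes constants that may change from line to line. All proofs of numbered statements are in the appendices.

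## 2 Spectral filters and their receptive fields

### 2.1 Cayley filters

Let $\mathcal C(z)=(z-i)/(z+i)$. A Cayley polynomial of order $r\ge1$ is a rational function

$$g(z)=c_0+\sum_{j=1}^r\big(c_j\,\mathcal C(z)^j+\overline{c_j}\,\mathcal C(z)^{-j}\big),\qquad c_0\in\mathbb R,$$

and the associated filter with zoom $h>0$ is $g(h\Delta)$. We normalize filters to have gain at most one:

$$|g(\lambda)|\le1\quad\text{for all }\lambda\ge0 .$$

Both complex and real coefficients $c_j$ are used in [2], and we treat the two cases in parallel. In either case $\mathcal P_r$ denotes the class of normalized Cayley polynomials of order $r$.

### 2.2 Receptive field

The output at $m$ for a signal $f$ is $\langle g(h\Delta)\delta_m,f\rangle$. The receptive field of $m$ is therefore described by the response $g(h\Delta)\delta_m$.

**Definition 1.** For a class of graphs, the *worst-case tail* is

$$\tau(r,k)=\sup\big\|\,(g(h\Delta)\delta_m)|_{\mathcal N_{k,m}^{\,c}}\big\|_2 ,$$

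where the supremum is over the graphs of the class, their vertices $m$, all $h>0$ and all $g\in\mathcal P_r$. The *radius* $R_\epsilon(r)$ is the least integer $k$ with $\tau(r,k)\le\epsilon$. The *size* $N_\epsilon(r)$ is the least integer $k$ such that each of these responses has norm at most $\epsilon$ outside some set of at most $k$ vertices.

Exponential decay in $k$ is impossible uniformly in $h$. Take the first-order filter $g=\operatorname{Re}\mathcal C$. As $h\to\infty$, it tends to $I-2\Pi$, where $\Pi$ is the projection onto constants. At the endpoint of an unweighted path with $2k+2$ vertices this gives

$$\tau(r,k)\ge(k+1)^{-1/2}.\tag{1}$$

## 3 Localization at arbitrary zoom

### 3.1 Analytic properties

All our rates come from one function on $[0,1)$:

$$\Gamma(s)=\begin{cases}\operatorname{artanh}s&\text{(real coefficients)},\\[2pt] 2\operatorname{artanh}\dfrac{\sqrt{1+s}-\sqrt{1-s}}{\sqrt2}&\text{(complex coefficients)}.\end{cases}$$

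In both cases $\Gamma$ has nonnegative Taylor coefficients, is strictly convex, and tends to infinity as $s\to1$. Put $v=\Gamma'(0)$. Thus $v=1$ for real coefficients and $v=\sqrt2$ for complex coefficients.

With $T_r$ the Chebyshev polynomial, define on the real line

$$g_r=T_r(\operatorname{Re}\mathcal C)\quad\text{(real case)},\qquad g_r=T_r(1+2\operatorname{Im}\mathcal C)\quad\text{(complex case)}.$$

The following inequality of Bernstein–Walsh type shows that these filters grow fastest off the real axis.

**Proposition 2.** *Let $g\in\mathcal P_r$, $\rho=(12r)^{-2}$ and $0<\theta<\pi/2$.*

1. *If $|\arg z|\le\theta$, then $|g(z)|\le e^{r\Gamma(\sin\theta)}$.*
2. *If $|z|\le\rho$ or $|z|\ge1/\rho$, then $|g(z)|\le e$.*
3. *The filter $g_r$ belongs to $\mathcal P_r$, and $|g_r(e^{i\theta})|\ge\sinh(r\Gamma(\sin\theta))$. On $(0,\infty)$ we have $g_r=\cos r\vartheta$, where $\vartheta$ is smooth, does not depend on $r$, and satisfies $\vartheta'(1)=v$.*

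### 3.2 A common receptive field

Place mass $k$ at $m$. Let each vertex keep one unit and pass its excess to its neighbors in proportion to the edge weights. The vertices that pass on some mass form the divisible sandpile cluster of $m$. We use its variational description in Appendix B. This one set serves all Cayley filters.

**Theorem 3.** *For every weighted graph, vertex $m$ and real $k\ge3$, there is a connected set $S_k\ni m$ of at most $k$ vertices with the following property. For all $S\supseteq S_k$, $h>0$, $r\ge1$, $g\in\mathcal P_r$ and $0\le s<1$,*

$$\big\|g(h\Delta)\delta_m-g(h\Delta_S)\delta_m\big\|_2\le C\log(2r)\,(\log k)^3\;k^{-s/2}\,e^{r\Gamma(s)},\tag{2}$$

*where $C$ is an absolute constant.*

Since $S_k\subseteq\mathcal N_{k,m}$, the right side of (2) also bounds $\tau(r,k)$. For fixed $r$, the choice $s=1-1/\log k$ gives $\tau(r,k)\le k^{-1/2+o(1)}$, which matches (1).

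The proof uses the diffusion vectors $p_\mu=\mu(h\Delta+\mu)^{-1}\delta_m$. All of them are at most $1/k$ outside the sandpile cluster. In the norm with weight $p_\mu^{-s}$, the numerical range of $h\Delta+\mu/2$ lies in the sector of half-angle $\arcsin s$. The weight gains the factor $k^{-s/2}$, and evaluating $g$ on the sector costs $e^{r\Gamma(s)}$.

### 3.3 Radius and size

**Theorem 4.** *Fix $0<\epsilon<1/\sqrt2$. As $r\to\infty$, the following limits exist and have the stated values.*

| Quantity | Graphs | Real coefficients | Complex coefficients |
|---|---|---|---|
| $\lim\frac1r\log R_\epsilon(r)$ | weighted | $2$ | $2\sqrt2$ |
| $\lim\frac1r\log R_\epsilon(r)$ | unweighted | $2/3$ | $2\sqrt2/3$ |
| $\lim\frac1r\log N_\epsilon(r)$ | weighted or unweighted | $2$ | $2\sqrt2$ |

Theorem 4 uses only the slope of $\Gamma$ at zero. In fact the whole function $\Gamma$ in (2) is optimal.

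**Theorem 5.** *On weighted graphs, for every $\alpha>0$,*

$$\lim_{r\to\infty}\frac1r\log\tau(r,e^{\alpha r})=-\Lambda(\alpha),\qquad \Lambda(\alpha)=\sup_{0\le s<1}\Big(\frac{\alpha s}{2}-\Gamma(s)\Big).$$

The rate $\Lambda(\alpha)$ vanishes exactly when $\alpha\le2v$. For real coefficients and $\alpha>2$, it equals $\frac\alpha2\sqrt{1-2/\alpha}-\operatorname{artanh}\sqrt{1-2/\alpha}$.

### 3.4 Complexity

The cost of a filter is measured in [2] by the number of exchanges between neighbors. Consider any scheme whose output at $m$ depends only on the filter, the signal on $\mathcal N_{k,m}$, and the edges incident to that set. We put no limit on message length. Require an error of at most $\epsilon\|f\|_2$ at each vertex, for all graphs and zooms, with $\epsilon$ as in Theorem 4.

The scheme cannot distinguish the signals $\pm f$ when $f$ is the tail of the response. Hence $k\ge R_\epsilon(r)$. Conversely, the scheme may output $\langle g(h\Delta_S)\delta_m,f\rangle$ with $S=\mathcal N_{k,m}$, and the upper bounds in Appendix C are proved for this approximation. The optimal number of rounds is therefore $e^{(2v+o(1))r}$ on weighted graphs and $e^{(2v/3+o(1))r}$ on unweighted graphs.

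### 3.5 Complex vs real coefficients

Levie et al. motivate complex coefficients by their overcompleteness on the half-circle. Theorem 4 measures the effect on reach.

*At equal order.* Complex coefficients raise the radius to the power $\sqrt2+o(1)$.

*At equal number of parameters.* A complex filter of order $r$ has as many real parameters as a real filter of order $2r$. The real filter then reaches farther, with exponent $4r$ against $2\sqrt2\,r$ on weighted graphs.

*With moderate coefficients.* The real case of (2) uses only that $|g|\le1$ on all of $\mathbb R$. Complex filters with coefficients of size $e^{o(r)}$ thus have radius at most $e^{(2+o(1))r}$. The gain of $\sqrt2$ requires exponentially large coefficients that cancel on the positive axis.

## 4 Examples

The lower bounds are attained by the filters $g_r$ on *layered graphs*. Layer $j\ge0$ has $M_j$ vertices, and layer $0$ is $\{m\}$. Consecutive layers are joined completely, by edges of equal weight. We write $w_j$ for $h$ times the total weight between layers $j$ and $j+1$. The graph is cut off after a large number of layers.

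### 4.1 Weighted chains

For a large integer $N$, take

$$h=1,\qquad M_1=N,\quad M_j=1\ (j\ne1),\qquad w_0=1,\quad w_j=2j^2\ (j\ge1).\tag{3}$$

The first layer concentrates the spectral measure of $\delta_m$ near frequency $1$. The increasing weights then accelerate the response, so that $\log j$ advances by almost $2v$ for each unit of filter order.

### 4.2 Antitrees

On an unweighted graph, wider layers must replace heavier edges. Take

$$h=\frac1{9N},\qquad M_1=9N,\qquad M_j=2Nj^2\ (j\ge2),\qquad w_j=hM_jM_{j+1}.\tag{4}$$

The number of vertices reached grows at the same exponential rate as in (3), but $j$ layers now hold about $j^3$ vertices. In (3) and (4) the zoom does not depend on $r$.

### 4.3 Bounded degree

Exponential reach requires uneven weights or large degrees. Without them the radius is at most linear in the order, at every zoom.

**Proposition 6.** *On unweighted graphs of maximal degree at most $d$, we have $\tau(r,k)\le C(r\sqrt d/k)^{1/2}$ for all integers $k\ge1$, with $C$ absolute.*

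### 4.4 Normalized Laplacian

Join the centers of two stars with $N$ leaves by a path of $k+1$ edges, and let $m$ be one center. Apply $g=\operatorname{Re}\mathcal C$ to $h$ times the normalized Laplacian. As $h\to\infty$, the filter tends to $I-2\phi\phi^\top$, where $\phi(x)^2=\deg x/\sum_y\deg y$.

As $N\to\infty$, we have $\phi(m)^2\to1/4$, and the squared norm of $\phi$ on the far star tends to $1/2$. The tail beyond $k$ hops therefore tends to $1/\sqrt2$, for every $k$. With this Laplacian the radius is infinite for all $\epsilon<1/\sqrt2$, already for $r=1$ on unweighted trees.

## 5 Conclusion

For the unnormalized Laplacian, the order of a Cayley filter bounds its receptive field regardless of the zoom and the graph. The field can be selected before training, and its worst-case radius and size have explicit exponential growth rates. These results concern the response at each vertex, rather than the operator norm of the truncation error. We have not determined the lower-order terms in Theorem 4, or whether the dependence on $r$ and $d$ in Proposition 6 is optimal.

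## Appendix A: Proof of Proposition 2

For $\operatorname{Im}x>0$ we have

$$\log\frac1{|\mathcal C(x)|}=\operatorname{artanh}\frac{2\operatorname{Im}x}{1+|x|^2}.\tag{5}$$

For $z=e^{u+i\varphi}$ with $0<\varphi<2\pi$, put

$$x(z)=\frac{z-1}{\sqrt{2z}}=\sqrt2\,\sinh\frac{u+i\varphi}2 .$$

Then $\operatorname{Im}x(z)>0$ and $x(\pm i)=i$. The only possible poles of $g$ are $\pm i$, of order at most $r$. So $g(z)\mathcal C(x(z))^r$ is bounded and analytic on $\mathbb C\setminus[0,\infty)$, with boundary modulus at most $1$. The maximum principle gives $|g(z)|\le|\mathcal C(x(z))|^{-r}$. With $c=\cosh(u/2)$,

$$\frac{2\operatorname{Im}x}{1+|x|^2}=\frac{2\sqrt2\,c\,\sin(\varphi/2)}{2c^2-\cos\varphi}.\tag{6}$$

If $|u|\ge\log(1/\rho)$, then $c\ge6r$ and (6) is at most $1/(2r)$. Since $\operatorname{artanh}t\le2t$ for $0\le t\le1/2$, part 2 follows.

If $\varphi<\pi/2$, then (6) is largest at $c=1$. There $x=i\sqrt2\sin(\varphi/2)$, and (5) equals $2\operatorname{artanh}(\sqrt2\sin(\varphi/2))=\Gamma(\sin\varphi)$. As $g(\bar z)=\overline{g(z)}$, this proves part 1 in the complex case.

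With real coefficients $g$ is even, because $\mathcal C(-z)=1/\mathcal C(z)$. Hence $|g|\le1$ on $\mathbb R$, and $|g|\le|\mathcal C|^{-r}$ in the upper half-plane. Now (5) with $x=z$ gives part 1.

For part 3, let $x=z$ in the real case and $x=x(z)$ in the complex case. In both cases

$$g_r(z)=T_r\Big(\frac{x^2-1}{x^2+1}\Big)=\tfrac12\big(\mathcal C(x)^r+\mathcal C(x)^{-r}\big).$$

At $z=e^{i\theta}$ we have $|\mathcal C(x)|=e^{-\Gamma(\sin\theta)}$, which gives the lower bound. For $z>0$ we have $\mathcal C(x)=e^{i\vartheta}$ with $\vartheta=\pi+2\arctan x$. Thus $g_r=\cos r\vartheta\in\mathcal P_r$, and $\vartheta'(1)$ equals $1$ or $\sqrt2$, respectively. ∎

## Appendix B: Proof of Theorem 3

Write $L=h\Delta$, $R(z)=(L-z)^{-1}$ and $\Sigma_\theta=\{z:|\arg z|\le\theta\}\cup\{0\}$. For $\mu>0$ the matrix $\mu R(-\mu)$ is symmetric and stochastic, with positive entries. Hence $p_\mu=\mu R(-\mu)\delta_m$ is a positive probability vector, and $(L+\mu)p_\mu\ge0$.

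**Lemma 7.** *Let $0<\theta<\pi/2$, $s=\sin\theta$ and $p=p_\mu$. In the inner product $\langle f,f'\rangle_{(s)}=\sum_xf_x\overline{f'_x}\,p_x^{-s}$, the numerical range of $L+\mu/2$ lies in $\Sigma_\theta$.*

*Proof.* Write $f=p^{s/2}u$, and set $Q=\sum_x|u_x|^2(Lp)_x/p_x$. Then $Q\ge-\mu\|f\|_{(s)}^2$. Since $\Sigma_\theta$ is a convex cone, it suffices to show that $\langle Lf,f\rangle_{(s)}-Q/2\in\Sigma_\theta$.

For an edge $\{x,y\}$, put $e^{2t}=p_x/p_y$ and $\omega=u_x\overline{u_y}$. Up to the factor $hw_{xy}$, this edge contributes

$$|u_x|^2+|u_y|^2-e^{st}\omega-e^{-st}\bar\omega$$

to $\langle Lf,f\rangle_{(s)}$, and $|u_x|^2(1-e^{-2t})+|u_y|^2(1-e^{2t})$ to $Q$. Its contribution to $\langle Lf,f\rangle_{(s)}-Q/2$ is therefore

$$\zeta=\cosh t\,\big(e^{-t}|u_x|^2+e^t|u_y|^2\big)-2\cosh(st)\operatorname{Re}\omega-2i\sinh(st)\operatorname{Im}\omega .$$

The first term is at least $2|\omega|\cosh t$. By Cauchy–Schwarz and $|\sinh st|\le s|\sinh t|$,

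$$s\cosh(st)\operatorname{Re}\omega+\cos\theta\,|\sinh(st)\operatorname{Im}\omega|\le|\omega|\sqrt{s^2+\sinh^2st}\le s|\omega|\cosh t .$$

Thus $\cos\theta\,|\operatorname{Im}\zeta|\le\sin\theta\operatorname{Re}\zeta$, that is, $\zeta\in\Sigma_\theta$. ∎

**Lemma 8.** *Let $0<s<s'<1$, $\eta\le1$ and $m\in S$. Suppose that $p_\mu\le\eta$ outside $S$ for all $\mu\ge\rho(s'-s)$. Then every $g\in\mathcal P_r$ satisfies*

$$\|g(L)\delta_m-g(L_S)\delta_m\|_2\le C\log(2r)\,(s'-s)^{-3}\,\eta^{s/2}\,e^{r\Gamma(s')}.$$

*Proof.* We may assume that $S^c$ is nonempty. Let $\theta=\arcsin s$, $\theta'=\arcsin s'$ and

$$\Omega=\{z:\rho<|z|<1/\rho,\ |\arg z|>\theta'\}.$$

Let $R_S(z)$ be $(L_S-z)^{-1}$, padded with zeros. The set $\Omega$ contains the poles of $g$, and its closure misses $[0,\infty)$. Cauchy's formula gives

$$g(L)\delta_m-g(L_S)\delta_m=\frac1{2\pi i}\oint_{\partial\Omega}g(z)\big(R(z)-R_S(z)\big)\delta_m\,dz,\tag{7}$$

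because the two terms $g(\infty)\delta_m$ cancel.

Fix $z\in\partial\Omega$ and set

$$\mu=\operatorname{dist}(z,\Sigma_\theta),\qquad\chi=|z|/\mu,\qquad b=2|z|,\qquad p=p_\mu .$$

Since $\sin(\theta'-\theta)\ge s'-s$, we have $1\le\chi\le(s'-s)^{-1}$. In particular, the hypothesis applies to both $p_\mu$ and $p_b$. With $T=R(-b)-R_S(-b)$, the resolvent identity gives

$$R(z)-R_S(z)=\big[I+(z+b)R_S(z)\big]\,T\,\big[I+(z+b)R(z)\big].\tag{8}$$

*The middle factor.* For $f\ge0$, the vector $Tf$ solves $(L+b)Tf=0$ on $S$ and equals $R(-b)f$ outside $S$. By the maximum principle,

$$0\le Tf\le\max_{S^c}R(-b)f .$$

So $T$ is a symmetric matrix with nonnegative entries, $T\mathbf 1\le1/b$, and $T\delta_m\le\eta/b$. It follows that $\|T\delta_m\|_2\le\eta^{1/2}/b$.

From $(L+b)p\ge(b-\mu)p\ge bp/2$ we get $R(-b)p\le2p/b$, and so $Tp\le2\eta/b$. Hölder's inequality then gives $T(p^s)\le(2\eta)^s/b$. By Cauchy–Schwarz, every complex vector $f$ satisfies

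$$\|Tf\|_2^2\le\sum_x(Tp^s)_x\sum_yT_{xy}|f_y|^2p_y^{-s}\le(2\eta)^sb^{-2}\|f\|_{(s)}^2 .$$

*The right factor.* By Lemma 7, the operator norm of $R(z)$ for $\|\cdot\|_{(s)}$ is at most $2/\mu$. Also $\|p\|_{(s)}^2=\sum_xp_x^{2-s}\le1$. The identity $R(z)\delta_m=\mu^{-1}[I+(z+\mu)R(z)]p$ yields $\|R(z)\delta_m\|_{(s)}\le5\chi/\mu$. Hence

$$\big\|T[I+(z+b)R(z)]\delta_m\big\|_2\le(1+15\chi^2)(2\eta)^{s/2}/b .$$

*The left factor.* The matrix $L_S$ is positive semidefinite, so this factor has Euclidean operator norm at most $1+3\chi$.

Altogether, (8) gives

$$\|(R(z)-R_S(z))\delta_m\|_2\le46\,\chi^3\eta^{s/2}/|z| .$$

On $\partial\Omega$, Proposition 2 gives $|g|\le e^{1+r\Gamma(s')}$. Moreover $\oint_{\partial\Omega}|dz|/|z|\le4\pi+4\log(1/\rho)$. Inserting these bounds into (7) proves the lemma. ∎

**Construction of $S_k$.** If the graph has $n\le k$ vertices, take all of them. Otherwise minimize

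$$\tfrac12u^\top\Delta u+\sum_xu_x-ku_m\qquad\text{over }u\ge0 .$$

The linear part equals $(n-k)u_m+\sum_x(u_x-u_m)$ and the graph is connected. So the objective is coercive on this cone, and a minimizer $u$ exists. Put $S_k=\{u>0\}$ and $\sigma=k\delta_m-\Delta u$. The optimality conditions say that $\sigma\le1$, with equality on $S_k$.

Outside $S_k$ we have $\Delta u\le0$, and so $\sigma\ge k\delta_m\ge0$ there. This forces $m\in S_k$, and it gives $|S_k|\le\sum_x\sigma_x=k$. On a component of $S_k$ not containing $m$ we would have $\Delta u=-1$, which is impossible where $u$ attains its maximum on that component. Thus $S_k$ is connected.

For all $h,\mu>0$ we have $R(-\mu)Lu=u-\mu R(-\mu)u\le u$. Therefore

$$kp_\mu=\mu R(-\mu)(\sigma+h^{-1}Lu)\le\mathbf 1+(\mu/h)u .$$

So $p_\mu\le1/k$ outside $S_k$.

If $s>1/\log k$, apply Lemma 8 with $\eta=1/k$ and the pair $(s-1/\log k,\,s)$ to get (2). If $s\le1/\log k$, then (2) holds because its left side is at most $2$. ∎

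## Appendix C: Proof of Theorem 4

### C.1 Upper bounds

Let $k=e^{\alpha r}$ with $\alpha>2v$. For small $s>0$ we have $\Gamma(s)<\alpha s/2$, so the right side of (2) tends to zero. This proves the upper bounds in the first and third rows. The second row needs better decay of $p_\mu$.

**Lemma 9.** *On an unweighted graph the following hold.*

1. *If some vertex has distance $j\ge0$ from $m$, then $p_\mu(m)\le\frac1{j+1}+\frac{j\mu}h$.*
2. *For $1<\beta<3$ and $x\ne m$, we have $p_\mu(x)\le C_\beta(1+h/\mu)\,|x|^{-\beta}$.*

*Proof.* By scaling we may take $h=1$. Write $p=p_\mu$. Summing $(\Delta+\mu)p=\mu\delta_m$ over a superlevel set $U$ of $p$ gives

$$\sum_{x\in U,\ y\notin U,\ x\sim y}(p_x-p_y)\le\mu,\tag{9}$$

and all terms are positive. So $p$ changes by at most $\mu$ along any edge. On a geodesic of length $j$ from $m$, some vertex has $p\le1/(j+1)$. This proves part 1.

For part 2, fix an integer $k\ge1$. Put $t=(1+1/\mu)k^{-\beta}$ and $U=\{p>t\}$. Let $D_j$ be the largest degree of a vertex of $U$ at distance $j$ from $m$, attained at $x_j$. Set $D_j=0$ if there is no such vertex.

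There are at most $2/t$ vertices with $p>t/2$, and each is adjacent to at most three of the $x_j$. By (9), at most $2\mu/t$ edges join $U$ to $\{p\le t/2\}$. Hence

$$\sum_jD_j\le(6+2\mu)/t .$$

Define $\ell_j=(1+4(D_{j-1}+D_j)/\mu)^{-1/2}$ and $\varphi_x=\ell_1+\dots+\ell_{|x|}$. For $|x|=k$, Jensen's inequality gives

$$\varphi_x\ge k\,(1+48k^{\beta-1})^{-1/2}\ge\tfrac17k^{(3-\beta)/2}.$$

On each edge inside $U$ we have $|\varphi_x-\varphi_y|\le1$, and so

$$4\sinh^2\frac{\varphi_x-\varphi_y}2\le2(\varphi_x-\varphi_y)^2\le\frac{\mu}{2\max(\deg x,\deg y)} .$$

Let $u=(p-t)_+$ and $f=e^\varphi u$. Both are supported on $U$, where $(\Delta+\mu)u\le\mu\delta_m$. Multiply this inequality by $e^{2\varphi}u$ and sum. Using $2f_xf_y\le f_x^2+f_y^2$, we obtain

$$\mu f_m\ge\mu\|f\|_2^2+\sum_{\{x,y\}}\Big[(f_x-f_y)^2-4\sinh^2\Big(\frac{\varphi_x-\varphi_y}2\Big)f_xf_y\Big]\ge\tfrac34\mu\|f\|_2^2,$$

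where the sum runs over edges. Thus $\|f\|_2\le2$. For $|x|=k$ this gives $p_x\le t+2\exp(-k^{(3-\beta)/2}/7)$, which proves part 2. ∎

Now let $\alpha>2v/3$, $k=e^{\alpha r}$ and $S=\mathcal N_{k,m}$. We show that $\|g(L)\delta_m-g(L_S)\delta_m\|_2\to0$ uniformly on unweighted graphs. Fix $\beta<3$ close to $3$ and small $0<s<s'$ such that $\Gamma(s')<\alpha\beta s/2$.

Suppose first that $h\le r^4$. By Lemma 9, Lemma 8 applies for large $r$ with $\eta=Cr^6k^{-\beta}$, where $C$ depends on $\beta,s,s'$. The error is then exponentially small.

Suppose next that $h>r^4$. We may assume that $S$ is not the whole graph, so that for large $r$ there is a vertex at distance $r$. Take $\mu=1/\rho$. Lemma 9 gives $p_\mu(m)\le145/r$. Part 2 of Proposition 2 and the Schwarz lemma at infinity give

$$|g(\lambda)-g(\infty)|\le\frac{8\mu}{\mu+\lambda}\qquad(\lambda\ge0).$$

By the spectral theorem, $\|g(L)\delta_m-g(\infty)\delta_m\|_2^2\le64\,p_\mu(m)$. The same bound holds for $L_S$, since $R_S(-\mu)\le R(-\mu)$ entrywise. The error is therefore $O(r^{-1/2})$. This proves the upper bound in the second row.

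### C.2 Waves on layered graphs

On an infinite layered graph, $L$ preserves the signals that are constant on layers. It acts on them by

$$(Lf)_j=M_j^{-1}\big[w_{j-1}(f_j-f_{j-1})+w_j(f_j-f_{j+1})\big],\qquad w_{-1}=0,$$

in the space $\ell^2(M)$ with squared norm $\sum_jM_j|f_j|^2$. Assume that, for some $A,a>0$ and $q\in\{1,3\}$,

$$M_j=Aj^{q-1}\big(1+O(1/j)\big),\qquad w_j=aAq^{-2}j^{q+1}\big(1+O(1/j)\big).\tag{10}$$

Example (3) has $q=1$, example (4) has $q=3$, and both have $a=2$. We parametrize the spectral variable by

$$z=a\big(\tfrac14+\xi^2\big),\qquad\xi\in\mathcal D=\{\operatorname{Re}\xi>0,\ |\operatorname{Im}\xi|<1/(2q)\}.$$

**Lemma 10.** *Under (10) the following hold.*

1. *The solution of $L\psi=z\psi$ with $\psi_0=1$ satisfies $\psi_j(z)=O(j^{-q/2+q|\operatorname{Im}\xi|})$, locally uniformly on $\mathcal D$.*
2. *$L$ is essentially self-adjoint on finitely supported sequences. For each Cayley polynomial $g$, the responses on the finite cutoffs of the graph converge in norm to $g(L)\delta_m$.*
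3. *There are continuous functions $Y_j$ on $(a/4,\infty)$, with $Y_0>0$, such that*
$$\big((1_JF)(L)\delta_m\big)_j=\int_JF(\lambda)Y_j(\lambda)\,d\lambda$$
*for all compact intervals $J\subset(a/4,\infty)$ and continuous $F$. For some smooth function $B$, uniformly on $J$,*
$$Y_j(\lambda)=\operatorname{Im}\big(B(\lambda)\,j^{-q/2+iq\xi(\lambda)}\big)+O(j^{-q/2-1}).\tag{11}$$

*Proof.* We use discrete asymptotic integration, in the manner of [18]. For a solution of $(Lf)_j=zf_j$, $j\ge1$, put

$$y_j=\Big(f_j,\ \frac{w_{j-1}(f_j-f_{j-1})}{Aj^q}\Big)^{\!\top}.$$

By (10),

$$y_{j+1}=\big(I+H/j+O(j^{-2})\big)y_j,\qquad H=\begin{pmatrix}0&q^2/a\\-z&-q\end{pmatrix}.$$

Each transfer matrix is invertible and analytic in $z$. The eigenvalues of $H$ are $-q/2\pm iq\xi$, and they are distinct on $\mathcal D$.

Substitute $y_j=j^H\tilde y_j$. Since $I+H/j=(1+1/j)^H+O(j^{-2})$, we obtain

$$\tilde y_{j+1}=(I+E_j)\tilde y_j,\qquad\|E_j\|=O(j^{-2+2q|\operatorname{Im}\xi|}).$$

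These errors are locally uniformly summable on $\mathcal D$. So the product of the matrices $I+E_j$ converges to an invertible analytic matrix. This gives part 1.

Prescribe $\lim\tilde y_j$ to be the eigenvector for $-q/2+iq\xi$ with first entry $1$. We get a solution $u$, analytic in $\xi$, with

$$u_j=j^{-q/2+iq\xi}+O(j^{-q/2-1+3q|\operatorname{Im}\xi|}).\tag{12}$$

For real $\xi$ this solution is not in $\ell^2(M)$. By Weyl's alternative, a Jacobi operator with such a solution is essentially self-adjoint [19, Chapter 2]. The cutoff Laplacians eventually agree with $L$ on each finitely supported sequence. Convergence on a core implies strong convergence of the resolvents at $\pm i$, which proves part 2.

Including the equation at $j=0$, we have $(L-z)u=V(z)\delta_m$ with $V$ analytic. If $V$ vanished at a real $\xi$, then $u$ would be a multiple of the real sequence $\psi$. This contradicts (12), because every point of the unit circle is a limit point of $j^{iq\xi}$.

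For small $\operatorname{Im}\xi>0$, (12) shows that $u\in\ell^2(M)$, so $R(z)\delta_m=u/V$. Stone's formula gives the integral representation with $Y_j=\pi^{-1}\operatorname{Im}(u_j/V)$, and (11) follows with $B=1/(\pi V)$. Finally, $Y$ is a nonzero solution of $LY=\lambda Y$, so $Y_0\ne0$. As $Y_0$ is a spectral density, it is positive. ∎

### C.3 Lower bounds

Use (3) or (4), and fix $0<\alpha'<\alpha<2v/q$. Here $\lambda=\frac12+2\xi^2$, so $\xi'(1)=\frac12$, while $\vartheta'(1)=v$. Choose $J=[1-\gamma,1+\gamma]$ with $0<\gamma<\frac12$ so that

$$\vartheta'>q\alpha\,\xi'>0\quad\text{on }J.\tag{13}$$

This choice does not depend on $N$.

Let $\nu$ be the spectral measure of $\delta_m$. In both examples $w_0=1$, so $\|(L-1)\delta_m\|^2=1/M_1$. Hence $\nu(J^c)\le1/(N\gamma^2)$. Fix $N$ so large that

$$\sqrt{\nu(J)/2}-\sqrt{\nu(J^c)}>\epsilon .\tag{14}$$

Put $f^{(r)}=(1_Jg_r)(L)\delta_m$. It differs from $g_r(L)\delta_m$ by at most $\sqrt{\nu(J^c)}$ in norm. By the Riemann–Lebesgue lemma,

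$$\|f^{(r)}\|^2=\int_J\cos^2(r\vartheta)\,Y_0\,d\lambda\longrightarrow\nu(J)/2 .$$

We claim that the norm of $f^{(r)}$ on the layers $j\le e^{\alpha r}$ tends to zero. The entry $j=0$ tends to zero by the Riemann–Lebesgue lemma. For $j\ge1$, split $f^{(r)}_j$ according to (11).

The contribution of the remainder tends to zero for each $j$, again by the Riemann–Lebesgue lemma. It is dominated by $Cj^{-q/2-1}\in\ell^2(M)$, so it tends to zero in norm.

The main term is $j^{-q/2}$ times a sum of four oscillatory integrals with fixed smooth amplitudes. Their phases are $\pm r(\vartheta\pm t\xi)$, where $t=q(\log j)/r\in[0,q\alpha]$. By (13) and one integration by parts, each integral is $O(1/r)$, uniformly in $t$. The squared norm of the main term is thus at most

$$Cr^{-2}\sum_{1\le j\le e^{\alpha r}}M_jj^{-q}=O(1/r).$$

This proves the claim.

By (11) we also have $|f_j^{(r)}|\le Cj^{-q/2}$. So any set $X$ of at most $e^{q\alpha'r}$ vertices carries squared norm at most $Ce^{-q(\alpha-\alpha')r}$ in the layers $j>e^{\alpha r}$.

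By (14), for large $r$ the norm of $g_r(L)\delta_m$ outside $\mathcal N_{e^{\alpha r},m}\cup X$ exceeds $\epsilon$ by a fixed margin, uniformly in $X$. By part 2 of Lemma 10, the same is true on a finite cutoff. Therefore

$$R_\epsilon(r)>e^{\alpha r}\qquad\text{and}\qquad N_\epsilon(r)>e^{q\alpha'r}.$$

Let $\alpha'$ and $\alpha$ tend to $2v/q$, with $q=1$ for weighted graphs and $q=3$ for unweighted graphs. This gives all the lower bounds. ∎

## Appendix D: Proof of Theorem 5

The upper bound follows from (2). For the lower bound it suffices to treat $\alpha\ge2v$, since $\tau$ is nonincreasing in $k$ and $\Lambda=0$ on $(0,2v]$.

Fix $\gamma>0$ and choose $s=\sin\theta\in(0,1)$ with $2\Gamma'(s)=\alpha+\gamma$. Take the weighted path

$$M_j=1,\qquad w_j=a(j+1)^2,\qquad a=2/\cos\theta .$$

It satisfies (10) with $q=1$. The point $z=e^{i\theta}$ corresponds to $\xi=e^{i\theta}/2\in\mathcal D$, for which $\operatorname{Im}\xi=s/2$.

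Let $f=g_r(L)\delta_m$. The polynomials $\psi_j$ satisfy $\psi_j(L)\delta_m=\delta_j$, because both sides obey the same recurrence. Hence $g_r=\sum_jf_j\psi_j$ in $L^2(\nu)$, where $\nu$ is the spectral measure of $\delta_m$.

By part 2 of Lemma 10, the tail of $f$ beyond $k$ is at most $\tau(r,k)$. By Theorem 3 this is $O(k^{-s'/2})$ for fixed $r$ and every $s'<1$. Apply Cauchy–Schwarz on the blocks $e^l<j\le e^{l+1}$ and use part 1 of Lemma 10. It follows that $\sum_jf_j\psi_j$ converges locally uniformly for $\xi\in\mathcal D$.

The sum is analytic. Since $Y_0>0$, it agrees with $g_r$ on $(a/4,\infty)$, and therefore for all $\xi\in\mathcal D$. At $z=e^{i\theta}$, the same block estimate and Proposition 2 give

$$\sinh(r\Gamma(s))\le C_s\Big(1+\sum_{l\ge2}e^{ls/2}\,\tau(r,e^l)\Big),\tag{15}$$

with $C_s$ independent of $r$.

For $l\le\alpha r$, use (2) with a parameter $s_1<s$. These terms sum to at most

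$$r^{O(1)}\exp\Big(r\big[\Gamma(s_1)+\tfrac\alpha2(s-s_1)\big]\Big).$$

For $l\ge(\alpha+2\gamma)r$, use (2) with a parameter $s_2>s$. These terms sum to at most

$$r^{O(1)}\exp\Big(r\big[\Gamma(s_2)-\tfrac{\alpha+2\gamma}2(s_2-s)\big]\Big).$$

We have $\alpha<2\Gamma'(s)<\alpha+2\gamma$. So both brackets are smaller than $\Gamma(s)$ when $s_1$ and $s_2$ are fixed close enough to $s$, and both ranges are negligible in (15).

Only $O(r)$ terms remain. For large $r$, some $l\in(\alpha r,(\alpha+2\gamma)r)$ must satisfy $e^{ls/2}\tau(r,e^l)\ge c\,e^{r\Gamma(s)}/r$, with $c>0$ independent of $r$. By monotonicity of $\tau$,

$$\liminf_{r\to\infty}\frac1r\log\tau(r,e^{\alpha r})\ge\Gamma(s)-\frac{(\alpha+2\gamma)s}2\ge-\Lambda(\alpha)-\gamma .$$

Let $\gamma\to0$. ∎

## Appendix E: Proof of Proposition 6

By Proposition 2, $g$ is bounded by an absolute constant on the disc of radius $\lambda/(2r)$ about any $\lambda>0$. Cauchy's estimate gives $|g'(\lambda)|\le Cr/\lambda$.

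The spectrum of $\Delta$ lies in $[0,2d]$. Put $\lambda=2d\sin^2(t/2)$ and $F(t)=g(h\lambda)$. For $0<t\le\pi$ and all real $y$,

$$|F(t+y)-F(t)|\le Cr|y|/t .$$

This follows from the derivative bound when $|y|\le t/2$, and from $|F|\le1$ otherwise.

Convolve $F$ with a Jackson kernel of degree at most $k$. This kernel is even and nonnegative, has mass one, and has first absolute moment $O(1/k)$. The result is a polynomial $P(\lambda)$ of degree at most $k$ with

$$|g(h\lambda)-P(\lambda)|^2\le C\min\Big(1,\frac{r^2}{k^2t^2}\Big)\le\frac{C\mu}{\mu+\lambda},\qquad\mu=\frac{r^2d}{k^2}.$$

The vector $P(\Delta)\delta_m$ is supported in $\mathcal N_{k,m}$. So the squared tail is at most $C\mu\,\langle(\Delta+\mu)^{-1}\delta_m,\delta_m\rangle$. If $\mathcal N_{k,m}$ is the whole graph, the tail is zero. Otherwise part 1 of Lemma 9, with unit zoom and $j=\lfloor\mu^{-1/2}\rfloor\le k$, bounds the squared tail by $C\sqrt\mu=Cr\sqrt d/k$. ∎
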